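\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How many filtrations does persistent homology need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immonen, Souza and Garg proved that some vertex-color filtration gives two graphs different 0-dimensional persistence diagrams exactly when the graphs have a color-separating set. Their criterion quantifies over all $m!$ orderings of the $m$ colors. We strengthen it by determining, for every $n\ge 2m$, exactly which families of orderings suffice on graphs with at most $n$ vertices. A family suffices if and only if every pair of color sets $A\subsetneq B$ with $2^{|A|-2}(2|B|-|A|)+m-|B|\le n$ occurs as two prefixes of one of its members. It follows that the worst-case success probability of a random filtration is exactly $1/M(m,n)$, for an explicit multinomial coefficient $M(m,n)$. We prove that exactly $M(m,n)$ filtrations are necessary and sufficient when $m$ is large and $n\le 2^{m^{1/5}}$, and that this count is right up to a factor $1+2\ln m$ in general. For edge colors the answer is exactly $\binom{m}{\lfloor m/2\rfloor}$. Finally, detecting a color-separating set is NP-complete, and exhaustive search has the optimal exponent under the Strong Exponential Time Hypothesis.
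\end{abstract}

\section{Introduction}

Persistent homology (PH) records how components and cycles appear and merge as a space is built up in stages \cite{EH}. In graph learning, the stages usually come from an ordering of the vertex or edge features, called colors. A model evaluates several such filtrations in parallel and passes their diagrams to a neural network \cite{Hofer,Horn}.

Immonen, Souza and Garg \cite{ISG} identified the limits of this approach. By their Theorem 1, two graphs with the same multiset of vertex colors have different 0-dim diagrams for \emph{some} filtration if and only if they have a color-separating set. Their Theorem 2 is the analogue for edge colors. Other work relates PH to the Weisfeiler--Leman hierarchy \cite{BR}, characterizes the Euler characteristic under color filtrations \cite{Products}, and designs stronger descriptors \cite{Spectre,Hourglass,MGP}. The criterion of \cite{ISG} lets the filtration depend on the pair of graphs, whereas a model uses one list of filtrations for all inputs. Which lists attain the power promised by the criterion? How short can they be? How likely is a random filtration to succeed? To our knowledge, these questions have not been answered for color filtrations. They have been studied for height filtrations of embedded complexes \cite{CMT,FMS}, where the answers depend on the geometry.

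We answer them with a sharp, size-dependent form of the color-separating criterion. A filtration distinguishes two graphs when two of its prefixes form what we call a separating window. We give each window a weight, and prove that distinguishable graphs on $n$ vertices have a separating window of weight at most $n$. A matching construction shows that none of these windows can be skipped.

Counting filtrations thus becomes a covering problem in the Boolean lattice. If the graphs may be arbitrarily large, it is the problem of covering all nested pairs by chains, which Nagy and Patk\'os \cite{NP} solved up to a logarithmic factor. For graphs of polynomial size, and well beyond, we solve the resulting problem exactly once $m$ is large.

\begin{table}[t]
\centering
\caption{Overview of our results, for $m$ colors and at most $n$ vertices, $n\ge 2m$.}
\smallskip
\begin{tabular}{lll}
\toprule
Vertex colors & Characterization of the families with full power & Theorem \ref{thm:main}\\
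 & Worst-case success probability is $1/M(m,n)$ & Theorem \ref{thm:count}\\
 & Exactly $M(m,n)$ filtrations, for large $m$ and $n\le 2^{m^{1/5}}$ & Theorem \ref{thm:count}\\
\midrule
Edge colors & Exactly $\binom{m}{\lfloor m/2\rfloor}$ filtrations & Theorem \ref{thm:edge}\\
\midrule
Adaptive choice & NP-completeness and a tight conditional time bound & Theorem \ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions} are the following.
\begin{itemize}[left=8pt]
\item[] \textbf{(Characterization)} We describe all families of filtrations that can replace the set of all filtrations in Theorems 1 and 2 of \cite{ISG}.
\item[] \textbf{(Counting)} We determine the smallest size of such a family and the worst-case success probability of a random filtration.
\item[] \textbf{(Complexity)} We show that finding a good filtration is hard even when both graphs are known.
\end{itemize}

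\section{Preliminaries}

Graphs are finite and simple, and $X$ is a set of $m\ge3$ colors. Unless stated otherwise, colors are assigned to vertices. For $B\subseteq X$, let $G[B]$ be the subgraph induced by the vertices with colors in $B$. The \emph{color set} of a component is the set of colors on its vertices. Following \cite{ISG}, a possibly empty set $Q\subseteq X$ is \emph{color-separating} for $(G,G')$ if the components of $G[X\setminus Q]$ and those of $G'[X\setminus Q]$ have different multisets of color sets.

\paragraph{Color-based filtrations.} Whether an injective filter function on $X$ gives two graphs equal diagrams depends only on the order of its values. We therefore identify a \emph{filtration} with an ordering $\sigma=(x_1,\dots,x_m)$ of $X$. Its \emph{prefixes} are the sets $X_i=\{x_1,\dots,x_i\}$, $0\le i\le m$, and $\mathcal D^0_G(\sigma)$ is the 0-dim diagram of $G[X_1]\subseteq\dots\subseteq G[X_m]$. Each vertex of color $x_i$ contributes a pair born at time $i$. When two components merge the younger one dies, and survivors die at $\infty$. As in \cite{ISG}, pairs of length zero are kept. We say that $\sigma$ \emph{distinguishes} $(G,G')$ if $\mathcal D^0_G(\sigma)\ne\mathcal D^0_{G'}(\sigma)$.

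\paragraph{Complete families.} An \emph{$(m,n)$-pair} consists of two graphs with at most $n$ vertices each and the same multiset of colors, in which all $m$ colors occur. Graphs with different multisets are distinguished by every filtration, and the last condition only says that $X$ is the set of colors in use. A family of filtrations is \emph{$(m,n)$-complete} if every $(m,n)$-pair with a color-separating set is distinguished by one of its members. We write $U(m,n)$ for the smallest size of such a family.

\section{The power of a family of color-based filtrations}

We treat vertex colors first, then edge colors, and then compare the two. All proofs are in Appendix \ref{ap:proofs}; they do not use the theorems of \cite{ISG}.

\subsection{Vertex-color filtrations}

\subsubsection{Diagrams as windows}

\begin{definition}[\bf Windows]
A window is a pair $(A,B)$ with $A\subsetneq B\subseteq X$. Its type is $(a,b)=(|A|,|B|)$. A filtration passes through the window if $A$ and $B$ are both prefixes. Let $\kappa_G(A,B)$ be the number of components of $G[B]$ that contain no color of $A$. The window is separating for $(G,G')$ if $\kappa_G(A,B)\neq\kappa_{G'}(A,B)$.
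\end{definition}

The next lemma restates the standard correspondence between diagrams and persistent Betti numbers \cite{EH}.

\begin{lemma}[\bf Equivalence between diagrams and windows]\label{lem:window}
A filtration distinguishes an $(m,n)$-pair if and only if it passes through a separating window.
\end{lemma}

\subsubsection{The weight of a window}

If $(A,B)$ is separating but smaller windows are not, many component counts must cancel, and this takes many vertices. The following quantity measures how many.

\begin{definition}[\bf Light windows]
The weight of a window of type $(a,b)$ is
\[
w(a,b)=2^{a-2}(2b-a)+m-b .
\]
Given $n$, we call the window, and its type, light if $w(a,b)\le n$.
\end{definition}

When $n\ge2m$, every window with $a\le2$ is light.

\begin{lemma}[\bf Color-separating sets give light separating windows]\label{lem:light}
Let $Q$ be an inclusion-maximal color-separating set of an $(m,n)$-pair. Then the pair has a light separating window of the form $(A,X\setminus Q)$.
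\end{lemma}

The proof uses the principle behind zero-testing of sparse multilinear polynomials \cite{CDGK,RB}: vanishing on all proper subsets of a $j$-set requires $2^j$ terms. We apply it twice, to the colors next to a component and to the colors inside it. The two applications count disjoint sets of vertices, and their sum is exactly right.

\begin{lemma}[\bf Every window can be isolated]\label{lem:isolate}
Let $(A,B)$ be a window of type $(a,b)$ with $a\geq 1$. Put $n=w(a,b)$ if $a\ge2$, and $n=m+b$ if $a=1$. There is an $(m,n)$-pair whose only separating window is $(A,B)$. Its 1-dim diagrams agree under every filtration.
\end{lemma}

For example, let $G$ be a path with colors $x,y,z$ together with an isolated vertex of color $y$. Let $G'$ consist of two disjoint edges, with endpoint colors $x,y$ and $y,z$. The only separating window is $(\{x,z\},\{x,y,z\})$, so a filtration distinguishes these graphs exactly when $y$ comes last.

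\subsubsection{Bounds on the number of vertex-color filtrations}

We can now state our main result. The equivalence of (i) and (ii) is Theorem 1 of \cite{ISG}; condition (iii) and the second statement are the improvement.

\begin{theorem}[\bf The expressive power of a family of vertex-color filtrations]\label{thm:main}
Let $n\ge2m$.
\begin{enumerate}[left=8pt]
\item For an $(m,n)$-pair, the following are equivalent: (i) some filtration distinguishes it; (ii) it has a color-separating set; (iii) there is a light window such that every filtration through that window distinguishes it.
\item A family of filtrations is $(m,n)$-complete if and only if, for every light window, some member passes through it.
\end{enumerate}
\end{theorem}

By the last sentence of Lemma \ref{lem:isolate}, the condition remains necessary if 1-dim diagrams are also used.

There are $N(a,b)=\binom mb\binom ba$ windows of type $(a,b)$, and a filtration passes through exactly one of them. So a complete family has at least
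\[
M(m,n)=\max\left\{\binom mb\binom ba:\ 0\le a<b\le m,\ \ 2^{a-2}(2b-a)+m-b\le n\right\}
\]
members. A family of exactly this size must meet every window of a maximizing type once, while also covering all the other light types. We show that this can be done for a wide range of $n$.

\begin{theorem}[\bf The number of vertex-color filtrations]\label{thm:count}
Let $n\ge2m$ and $M=M(m,n)$.
\begin{enumerate}[left=8pt]
\item A uniformly random filtration distinguishes each $(m,n)$-pair that has a color-separating set with probability at least $1/M$. Under any distribution on filtrations, some such pair is distinguished with probability at most $1/M$.
\item $M\le U(m,n)\le(1+2\ln m)M$.
\item There is an absolute constant $m_0$ such that $U(m,n)=M$ whenever $m\ge m_0$ and $n\le2^{m^{1/5}}$.
\end{enumerate}
\end{theorem}

Given Theorem \ref{thm:main}, the upper bound in statement 2 is a standard covering estimate; when all windows are light, a better constant is in \cite{NP}. Statement 3 needs a construction, which combines the local lemma with flow rounding in the style of Baranyai \cite{Baranyai}.

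\begin{lemma}[\bf Growth with the number of vertices]\label{lem:growth}
Let $n\ge2m$ and $t=\min\{\lfloor\log_2(n/m)\rfloor,\lfloor m/3\rfloor\}$. Then
\[
\frac1{m+1}\binom mt2^{m-t}\le M(m,n)\le m^5\binom mt2^{m-t}.
\]
If $t=\lfloor m/3\rfloor$, then $M(m,n)$ is the largest trinomial coefficient $m!/(i!\,j!\,(m-i-j)!)$, which is $\Theta(3^m/m)$.
\end{lemma}

\subsection{Edge-color filtrations}

Now let the edges carry arbitrary colors from $X$. For $F\subseteq X$, let $G_F$ be the spanning subgraph formed by the edges with colors in $F$. An ordering gives the filtration $G_{X_0}\subseteq\dots\subseteq G_{X_m}$. As in \cite{ISG}, $Q$ is \emph{color-disconnecting} for $(G,G')$ if $G_{X\setminus Q}$ and $G'_{X\setminus Q}$ have different numbers of components. All components are born at time $0$, so single prefixes take the place of windows.

\begin{theorem}[\bf The expressive power of a family of edge-color filtrations]\label{thm:edge}
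Let $m\ge5$ and $n\ge2m$. A family of filtrations distinguishes, by 0-dim diagrams, all pairs of edge-colored graphs on at most $n$ vertices that have a color-disconnecting set if and only if every subset of $X$ is a prefix of some member. The smallest such family has exactly $\binom m{\lfloor m/2\rfloor}$ members.
\end{theorem}

\subsection{Vertex-color versus edge-color filtrations}

For $m$ edge colors, the number of filtrations stops growing once $n\geq 2m$, and is of order $2^m/\sqrt m$. For $m$ vertex colors it is already larger by a factor $\Omega(m^2)$ at $n=2m$, because the type $(2,\lfloor m/2\rfloor)$ is light. It then keeps growing. By Lemma \ref{lem:growth}, it is $2^{m+(c-1+o(1))\log_2^2m}$ for $n=m^c$ with fixed $c>1$, and it is $3^{m-o(m)}$ once $n\ge m2^{m/3}$.

\section{Going beyond fixed filtrations}

One might hope to avoid these exponential counts by choosing the filtration after seeing the two graphs. A single filtration then suffices, but finding it is hard. Below, SETH denotes the Strong Exponential Time Hypothesis.

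\begin{theorem}[\bf The complexity of color separation]\label{thm:hard}
Deciding whether an $(m,n)$-pair has a color-separating set is NP-complete. In time $2^m n^{O(1)}$ one can decide this and, if so, find a distinguishing filtration. Under SETH, for no $\varepsilon>0$ can either task be done in time $(2-\varepsilon)^mn^{O(1)}$.
\end{theorem}

\section{Conclusion and Limitations}

We have determined which families of color filtrations attain the full power of 0-dim PH on graphs of bounded size. The answer is governed by one explicit weight on nested pairs of color sets, and it yields the exact number of filtrations over a range that includes all polynomial sizes.

Our necessity statements assume $n\ge2m$. Outside the range of Theorem \ref{thm:count}(3), the characterization and the probability remain exact, but we determine $U(m,n)$ only up to a logarithmic factor. The lower bounds are worst-case and concern filtrations of the given colors. They do not cover models that first recolor the graph by message passing, or augmented diagrams such as RePHINE \cite{ISG}.

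\appendix
\section{Proofs}\label{ap:proofs}

We write $\Delta=\kappa_G-\kappa_{G'}$, and abbreviate $A\cup\{x\}$ to $A+x$ and $A\setminus\{x\}$ to $A-x$.

\subsection{Proof of Lemma \ref{lem:window}: Equivalence between diagrams and windows}

\begin{proof}
The components of $G[X_j]$ correspond bijectively to the pairs $(p,q)\in\mathcal D^0_G(\sigma)$ with $p\le j<q$, where $x_p$ is the earliest color in the component. Hence, for $0\le i<j\le m$,
\[
\kappa_G(X_i,X_j)=\#\{(p,q)\in\mathcal D^0_G(\sigma): i<p\le j<q\}.
\]
So the diagram determines $\kappa_G$ on the windows that $\sigma$ passes through.

Conversely, put $\kappa_G(X_j,X_j)=0$. For $1\le p\le j\le m$, the difference $\kappa_G(X_{p-1},X_j)-\kappa_G(X_p,X_j)$ counts the pairs born at $p$ that die after $j$. The total number of pairs born at $p$ is the number of vertices of color $x_p$, which is the same in both graphs. These numbers determine the diagram.
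\end{proof}

\subsection{Proof of Lemma \ref{lem:light}: Color-separating sets give light separating windows}

We use the following form of inclusion--exclusion.

\textbf{Cancellation.} \emph{Let each of finitely many objects have a sign $\pm1$ and a label that is a subset of a set $J$. Suppose that the signed count of objects with label disjoint from $I$ is zero for every $I\subsetneq J$, and is $\gamma\ne0$ for $I=J$. Then every subset of $J$ is the label of some object.}

Indeed, let $s(D)$ be the signed count of objects with label $D$. Then $\sum_{D\subseteq E}s(D)$ is $\gamma$ for $E=\emptyset$ and zero for every other $E\subseteq J$. M\"obius inversion gives $s(D)=(-1)^{|D|}\gamma\neq0$.

\begin{proof}
For $\emptyset\ne C\subseteq Y\subseteq X$, let $g_Y(C)$ be the number of components of $G[Y]$ with color set exactly $C$, minus the same number for $G'$. Put $B=X\setminus Q$ and $b=|B|$. By the choice of $Q$, the function $g_B$ is not identically zero, but $g_Y$ is identically zero for every $Y\subsetneq B$. Choose an inclusion-minimal $C$ with $g_B(C)\ne0$, and put $J=B\setminus C$ and $j=|J|\le b-1$.

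\textbf{Vertices with colors in $C$.} Take as objects the components of $G[C]$ and of $G'[C]$ whose color set is all of $C$, with signs $+1$ and $-1$ respectively. Label each by the set of colors of $J$ that occur on its neighbors. For $I\subseteq J$, the objects with label disjoint from $I$ are exactly the components of $G[C\cup I]$ and $G'[C\cup I]$ with color set $C$. Their signed count is $g_{C\cup I}(C)$, which is nonzero precisely when $I=J$. By cancellation there are at least $2^j$ objects. They are vertex-disjoint, so the two graphs together have at least $2^j(b-j)$ vertices with colors in $C$.

\textbf{Vertices with colors in $J$.} By minimality of $C$,
\[
\Delta(J,B)=\sum_{\emptyset\ne C'\subseteq C}g_B(C')=g_B(C)\ne0 .
\]
Choose an inclusion-minimal $A\subseteq J$ with $\Delta(A,B)\ne0$, and put $a=|A|$. Now take as objects all components of $G[B]$ and $G'[B]$, signed as before. Label each by the set of colors of $A$ that it contains. For $I\subseteq A$, the signed count of objects with label disjoint from $I$ is $\Delta(I,B)$. By cancellation every $D\subseteq A$ is a label. So the two graphs together have at least $\sum_{D\subseteq A}|D|=a2^{a-1}$ vertices with colors in $A$.

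\textbf{Adding up.} Each color of $Q$ occurs in both graphs, and $C$, $A$, $Q$ are disjoint. The sequence $2^i(b-i)$ is nondecreasing for $i=0,\dots,b-1$, and $a\le j$. Therefore
\[
2n\ge2^a(b-a)+a2^{a-1}+2(m-b)=2w(a,b).
\]
Thus the separating window $(A,B)$ is light.
\end{proof}

\subsection{Proof of Lemma \ref{lem:isolate}: Every window can be isolated}

\begin{proof}
Let $S=B\setminus A$, which is nonempty. Take a set $T$ of size $\max\{a,2\}$, a surjection $\chi:T\to A$, and an element $t_0\in T$. Let $P$ be a path with one vertex of each color in $S$, with ends $u$ and $v$ (equal if $|S|=1$). For $I\subseteq T$, form a tree $P_I$ from $P$ by attaching one leaf of color $\chi(t)$ for each $t\in I$. The leaf is attached to $u$ if $t=t_0$, and to $v$ otherwise.

Let $G$ be the disjoint union of the $P_I$ with $|I|$ even, and $G'$ that of the $P_I$ with $|I|$ odd. Then add to each graph one vertex of each color outside $B$, adjacent to all other vertices. Every $t\in T$ lies in $2^{|T|-2}$ even sets and in as many odd sets. So the graphs have the same multiset of colors, and each has
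\[
2^{|T|-1}(b-a)+|T|2^{|T|-2}+m-b
\]
vertices. This equals $w(a,b)$ if $a\ge2$, and $m+b$ if $a=1$. Consider any window $(A^*,B^*)$.

\textbf{Case 1: $B^*\not\subseteq B$.} Both $G[B^*]$ and $G'[B^*]$ are connected and have color set $B^*$. Hence $\Delta(A^*,B^*)=0$.

In the remaining cases $B^*\subseteq B$, so $\Delta(A^*,B^*)=\sum_{I\subseteq T}(-1)^{|I|}\kappa_{P_I}(A^*,B^*)$.

\textbf{Case 2: $B^*\subseteq B$ and $S\not\subseteq B^*$.} Some vertex of $P$ is deleted. Cutting there writes $P_I[B^*]$ as a disjoint union of two possibly empty graphs. One depends only on whether $t_0\in I$, and the other only on $I-t_0$. Since $|T|\ge2$, each is independent of the membership of some element of $T$. So both alternating sums vanish.

\textbf{Case 3: $S\subseteq B^*\subseteq B$.} Now $P_I[B^*]$ is connected, with color set $S\cup(\chi(I)\cap B^*)$. If $A^*$ meets $S$, every term is zero. Otherwise $A^*\subseteq A$ and
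\[
\Delta(A^*,B^*)=\sum_{I\subseteq T\setminus\chi^{-1}(A^*)}(-1)^{|I|}.
\]
This is $1$ if $A^*=A$ and $0$ otherwise. Moreover, $A^*=A$ forces $B^*=B$. Hence $(A,B)$ is the only separating window.

Finally, the two graphs have equally many edges with any given pair of endpoint colors. For each nonempty $B^*$, the graphs $G[B^*]$ and $G'[B^*]$ also have equally many components, because $(\emptyset,B^*)$ is not separating. Their first Betti numbers $|E|-|V|+\beta^0$ therefore agree. Cycles in a graph filtration never die, so these numbers determine the 1-dim diagrams.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Families of vertex-color filtrations}

\begin{proof}
\textbf{Statement 1.} If (i) holds, Lemma \ref{lem:window} gives a separating window $(A,B)$. The number $\kappa_G(A,B)$ is determined by the color sets of the components of $G[B]$, so $X\setminus B$ is color-separating. Lemmas \ref{lem:light} and \ref{lem:window} show that (ii) implies (iii). Every window has a filtration through it, so (iii) implies (i).

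\textbf{Statement 2.} [$\Leftarrow$] This follows from statement 1.

[$\Rightarrow$] Let $(A,B)$ be light with $A\ne\emptyset$. Since $n\ge2m$, Lemma \ref{lem:isolate} gives an $(m,n)$-pair whose only separating window is $(A,B)$. This pair has a color-separating set. By Lemma \ref{lem:window}, a complete family has a member through $(A,B)$.

It remains to treat $(\emptyset,B)$. If $|B|\ge2$, use a member through the light window $(\{x\},B)$ for some $x\in B$. If $|B|=1$, use a member through the light window $(B,X)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}, statements 1 and 2: Random filtrations and the general bound}

\begin{proof}
A uniform filtration passes through a given window of type $(a,b)$ with probability $1/N(a,b)$. With Theorem \ref{thm:main}, this gives the lower bound $1/M$.

We have $N(0,b)\le N(1,b)$ for $b\ge2$, and $N(0,1)=N(1,m)$. So $M$ is attained by a light type with $a\ge1$. Under any distribution, one of the $M$ windows of that type is met with probability at most $1/M$. Apply Lemmas \ref{lem:isolate} and \ref{lem:window} to this window. This proves statement 1.

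The bound $U(m,n)\ge M$ follows from Theorem \ref{thm:main}. For the upper bound, give each ordering weight $M/m!$. Every light window then receives total weight at least $1$. By \cite{Lovasz}, if sets of size at most $d$ admit a fractional cover of total weight $M$, then at most $(1+\ln d)M$ of them form a cover. An ordering passes through $\binom{m+1}2\le m^2$ windows, so statement 2 follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}, statement 3: The exact count}

We use Chernoff's bounds and the following standard tools.

\textbf{Local lemma} \cite{AS}. Suppose that each of finitely many events is determined by some of a collection of independent random variables, has probability at most $p$, and shares variables with at most $d$ other events. If $ep(d+1)\le1$, then some outcome avoids all the events.

\textbf{Flow rounding} \cite{FF}. Suppose that an acyclic network carries a nonnegative real flow of integer value $R$. Then there are $R$ source--sink paths, using only arcs of positive flow, such that a node with throughput $z$ lies on $\lfloor z\rfloor$ or $\lceil z\rceil$ of them. This is the integrality theorem for flows with lower and upper bounds, followed by path decomposition.

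\textbf{Even chains.} Let $Y$ be a set and $s\le|Y|/2$. One can choose an ordering of each $s$-subset of $Y$ so that every $i$-subset, $i\le s$, is a prefix of at least $\lfloor\binom{|Y|}s/\binom{|Y|}i\rfloor\ge1$ of the chosen orderings. To see this, send $\binom{|Y|}s$ units of flow from $\emptyset$ up to the $s$-subsets, splitting equally at each set, and round.

\begin{proof}
Assume that $m$ is sufficiently large and $2m\le n\le2^{m^{1/5}}$. All implied constants are absolute. We construct $M$ orderings that together pass through all light windows.

\textbf{Step 0: the windows to be covered.} Put $L=\lfloor m^{1/5}\rfloor+3$ and $h=\lfloor m/3\rfloor$. A light type satisfies $2^{a-2}\le n$, so $a\le L-1$. The weight $w(a,b)$ is nondecreasing in $a$, and it is increasing in $b$ when $a\ge2$. For fixed $a$, the number $N(a,b)=\binom ma\binom{m-a}{b-a}$ is largest at $b=c_a:=\lfloor(m+a)/2\rfloor$.

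Let $k$ be the largest integer for which $(k,c_k)$ is a light type, and put $r=k+1$. Then $3\le r\le L$. Since $(r,c_r)$ is not light,
\[
n<w(r,c_r)\le2^{r-2}m+m/2 .
\]
A type with $a>r$ and $b>h$ has weight at least $2^{r-1}(2m/3-L)\ge2^{r-2}m+m/2$, so it is not light.

Let $\ell$ be the maximum of $\lceil2m/5\rceil$ and all $b$ for which $(r,b)$ is light. Then $\ell\le c_r$, and
\begin{equation}\label{eq:cap}
N(r,\ell)\le M,\qquad N(k,b)\le M\quad\text{for all }b.
\end{equation}
The second bound holds because $(k,c_k)$ is light. The first is clear if $(r,\ell)$ is light. Otherwise $\ell=\lceil2m/5\rceil$, and $N(r,\ell)\le m^L\binom m\ell\le\binom m{\lfloor m/2\rfloor}\le M$.

It now suffices to cover the windows of the following types:
\[
\begin{array}{ll}
\text{(W1) } a=r,\ h\le b\le\ell;\qquad & \text{(W2) } a=k,\ b\ge h;\\[2pt]
\text{(W3) } a<k,\ b\ge h; & \text{(W4) } a\le L,\ b\le h.
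\end{array}
\]
Steps 1--4 produce $M$ orderings that cover (W1) and (W2). Step 5 rearranges their first $h$ entries to cover the rest.

\textbf{Step 1: stems.} For each $r$-set $A$, take even chains in $X\setminus A$ with $s=\ell-r\le(m-r)/2$, and add $A$ to each prefix. For every window $(A,B)$ of type $(r,\ell)$, this gives one chain of sets that grows from $A$ to $B$ one element at a time. We call it the \emph{stem} $(A,B)$.

Both sets of each window in (W1) lie on a common stem. A window of type $(r,h)$ lies on at least
\[
\left\lfloor\binom{m-r}{\ell-r}\Big/\binom{m-r}{h-r}\right\rfloor\ge\lfloor(3/2)^{m/15}\rfloor\ge m^{2L+1}
\]
stems. Here we used that increasing $b$ by one multiplies $\binom{m-r}{b-r}$ by at least $3/2$ when $b<2m/5$, and by at least $1$ when $b<\ell$.

\textbf{Step 2: pinning a few stems.} Put $\epsilon=1/(20r^2)$. Independently \emph{pin} each stem with probability $\epsilon$. Give a pinned stem $(A,B)$ a \emph{root}, chosen uniformly among the $k$-subsets of $A$. We claim that some outcome has the following properties.
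\begin{enumerate}[label=(\alph*)]
\item For each window $(K,B)$ of type $(k,b)$ with $h\le b\le\ell$, some pinned stem with root $K$ contains $B$.
\item For all $K\subset A\subset H$ of sizes $k,r,h$, at least $m^{2L}$ pinned stems containing $A$ and $H$ have root $K$.
\item For each window $(K,B)$ of type $(k,\ell)$, at most $2\epsilon m$ of the stems $(K+x,B)$, $x\in B\setminus K$, are pinned.
\end{enumerate}
For an instance of (a), fix in advance one stem containing $K+x$ and $B$, for each $x\in B\setminus K$. These stems are distinct. The probability that none is pinned with root $K$ is at most $(1-\epsilon/r)^{h-k}$.

For an instance of (b), fix $m^{2L+1}$ stems containing $A$ and $H$. The expected number of them pinned with root $K$ is at least $2m^{2L}$. The probability of getting fewer than $m^{2L}$ is at most $\exp(-m^{2L}/4)$. In (c) the expected number is at most $\epsilon m$, so an instance fails with probability at most $\exp(-\epsilon m/3)$.

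Each of these bad events has probability $\exp(-\Omega(m/L^3))=\exp(-\Omega(m^{2/5}))$ and involves at most $m^{2L+1}$ stems. Each stem is involved in at most $rm+2r$ events. The dependency degree is thus $\exp(O(m^{1/5}\log m))$, and the local lemma proves the claim. Fix such an outcome.

\textbf{Step 3: restoring balance.} Fix an $\ell$-set $B$, and call an $r$-set $A\subset B$ pinned if the stem $(A,B)$ is pinned. We construct weights $\theta_B(A,K)\ge0$, for $K\subset A\subset B$ with $|K|=k$ and $|A|=r$, such that
\begin{equation}\label{eq:balance}
\sum_K\theta_B(A,K)=1\quad\text{for each }A,\qquad
\sum_A\theta_B(A,K)=\frac{\ell-k}{r}\quad\text{for each }K,
\end{equation}
and such that each pinned $A$ has all its weight on its root. View the sets $A$ as rows and the sets $K$ as columns. Start with all weights equal to $1/r$, which satisfies \eqref{eq:balance}.

Let $A$ be pinned, with root $A-x$. Call $z\in B\setminus A$ \emph{free} for $A$ if none of the sets $A-y+z$, $y\in A$, is pinned. By (c), at most $2r\epsilon m=m/(10r)$ elements of $B\setminus A$ are not free. So the number $q$ of free elements is at least $m/4$. For each $y\in A-x$ and each free $z$, move weight $1/(rq)$
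\begin{itemize}[noitemsep]
\item in row $A$, from column $A-y$ to column $A-x$;
\item in row $A-x+z$, from column $A-x$ to column $A-x-y+z$;
\item in row $A-y+z$, from column $A-x-y+z$ to column $A-y$.
\end{itemize}
Each triple of moves preserves all row and column sums. Together, the moves concentrate row $A$ on its root and touch no other pinned row. Perform them for every pinned $A$.

It remains to check that an unpinned row $A^*$ stays nonnegative. It is touched only on behalf of pinned sets $A$ with $|A\cap A^*|=k$, and by (c) there are at most $m/(10r)$ of these. For each of them, $z$ must be the element of $A^*\setminus A$. So at most $k$ moves are made in row $A^*$ on behalf of $A$, of total weight at most $1/q\le4/m$. An entry of the row therefore loses at most $4/(10r)<1/r$, as required.

\textbf{Step 4: rounding to $M$ orderings.} Build a network with a node for each stem and a node for each window of type $(k,b)$ with $b\ge\ell$. Define a flow as follows.
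\begin{itemize}[noitemsep]
\item The source sends $1$ to each stem, and the stem $(A,B)$ sends $\theta_B(A,K)$ to $(K,B)$.
\item The source also sends $(M-N(r,\ell))/N(k,\ell)$ to each window of type $(k,\ell)$. This is nonnegative by \eqref{eq:cap}.
\item A window $(K,B)$ with $B\ne X$ splits its flow equally among the windows $(K,B+x)$, $x\notin B$. The windows $(K,X)$ lead to the sink.
\end{itemize}
The flow has value $M$. By \eqref{eq:balance} and the identity $N(r,\ell)/N(k,\ell)=(\ell-k)/r$, each window of type $(k,\ell)$ has throughput $M/N(k,\ell)$. By symmetry, each window of type $(k,b)$, $b\ge\ell$, then has throughput $M/N(k,b)$, which is at least $1$ by \eqref{eq:cap}.

Round the flow to $M$ paths. Every window node lies on some path. Every stem lies on exactly one path, and a pinned stem continues to the window given by its root. Turn each path into an ordering as follows. If $(K,B)$ is its first window, begin by listing $K$. If the path contains a stem $(A,B)$, list the element of $A\setminus K$ and then follow the stem to $B$; otherwise list $B\setminus K$ in any order. Finally, follow the path from $B$ to $X$.

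These orderings cover (W1) by Step 1. They cover (W2) by (a) when $b\le\ell$, and by the rounding when $b\ge\ell$. By (b), any sets $K\subset A\subset H$ of sizes $k,r,h$ are simultaneously prefixes of at least $m^{2L}$ of them.

\textbf{Step 5: rearranging the first $h$ entries.} Using even chains in $X$, fix an ordering $\tau_H$ of each $h$-set $H$ so that every set of size at most $h$ is a prefix of some $\tau_H$. For a sequence $u$ of $L$ distinct elements of $H$, let $u*\tau_H$ denote $u$ followed by the other elements of $H$ in the order $\tau_H$.

Treat the $M$ orderings independently. If an ordering has prefixes $K,A,H$ of sizes $k,r,h$, choose $u$ uniformly among the sequences of $L$ distinct elements of $H$ that have $K$ and $A$ as prefixes. Replace the first $h$ entries of the ordering by $u*\tau_H$. This preserves the prefixes of size $k$, of size $r$, and of every size at least $h$. So (W1) and (W2) remain covered. We define two kinds of bad events.

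First, let $(A^*,B)$ be a window in (W3), of type $(a,b)$. For each $k$-set $K$ with $A^*\subset K\subset B$, fix an ordering through $(K,B)$. These orderings are distinct, and each acquires the prefix $A^*$ with probability $1/\binom ka$. The bad event is that none does. We have
\[
\binom{b-a}{k-a}\Big/\binom ka=\prod_{i=0}^{k-a-1}\frac{b-a-i}{k-i}\ge\frac{h-k}k,
\]
so its probability is at most $\exp(-(h-k)/k)$.

Second, take an $h$-set $H$ and a sequence $u$ of $L$ distinct elements of $H$. Fix $m^{2L}$ orderings that have prefix $H$ and the same prefixes of sizes $k$ and $r$ as $u$. Each chooses $u$ with probability at least $m^{-L}$. The bad event is that none does, and its probability is at most $\exp(-m^L)$.

Each bad event has probability $\exp(-\Omega(m/L))$ and involves at most $m^{2L}$ orderings. Each ordering is involved in at most $2^km+m^L$ events. By the local lemma, some outcome avoids them all. Then (W3) is covered, and every $u*\tau_H$ is the beginning of one of our orderings.

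Finally, let $(A^*,B)$ be in (W4), and choose $H$ such that $B$ is a prefix of $\tau_H$. List $A^*$, and then list $H\setminus A^*$ in the order $\tau_H$. This list has both $A^*$ and $B$ as prefixes. Since $|A^*|\le L$, it equals $u*\tau_H$, where $u$ consists of its first $L$ entries. So (W4) is covered as well.

By Theorem \ref{thm:main}, the $M$ orderings form a complete family. With statement 2, this gives $U(m,n)=M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:growth}: Growth with the number of vertices}

\begin{proof}
Put $\Phi(a)=\binom ma2^{m-a}$, so that $N(a,b)\le\Phi(a)$. The ratio $\Phi(a+1)/\Phi(a)=(m-a)/(2a+2)$ is at most $m$. It is at least $1$ for $a<\lfloor m/3\rfloor$ and at most $1$ afterwards.

Since $t\ge1$, we have $w(t,b)\le2^{t-1}m+m\le2^tm\le n$ for every $b$. Taking $b-t=\lceil(m-t)/2\rceil$ gives the lower bound. If $t=\lfloor m/3\rfloor$, the three parts $t$, $b-t$, $m-b$ differ by at most one. This gives the largest trinomial coefficient, which is at most $\Phi(t)$ and is $\Theta(3^m/m)$ by Stirling's formula.

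Otherwise $n<2^{t+1}m$. Let $(a,b)$ be light. If $a\le t+5$, then $N(a,b)\le\Phi(a)\le m^5\Phi(t)$. If $a\ge t+6$, then $2^{t+4}b\le w(a,b)\le n$, so $b<m/8$. In that case
\[
N(a,b)\le(2em/b)^b\le(16e)^{m/8}\le2^m=\Phi(0)\le\Phi(t).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}: Families of edge-color filtrations}

This proof and the next compare two copies of a graph with a twisted version, a device familiar from \cite{CFI}.

\begin{proof}
Let $\beta^0$ count components. The diagram of $G$ has $\beta^0(G_{X_{i-1}})-\beta^0(G_{X_i})$ copies of $(0,i)$ and $\beta^0(G)$ copies of $(0,\infty)$. So a filtration distinguishes $(G,G')$ exactly when $\beta^0(G_F)\ne\beta^0(G'_F)$ for one of its prefixes $F$. This proves sufficiency.

For necessity, the empty set is always a prefix, so fix $F\ne\emptyset$. Take a cycle $Z$ of length $\max\{|F|,3\}$ whose set of edge colors is $F$. Let $G$ be two disjoint copies of $Z$, and let $G'$ be the cycle that runs twice around $Z$. Fix a vertex $v$ of $Z$. In both graphs, for each $y\notin F$, add a new vertex joined to the two copies of $v$ by edges of color $y$. Each graph has at most $\max\{2m,m+5\}\le n$ vertices. Consider any $F^*\subseteq X$.

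\textbf{Case 1: $F\not\subseteq F^*$.} Both copies of some edge of $Z$ are absent. The remaining cycle edges form two copies of the same subgraph of $Z$ in either graph, and the new vertices are attached in the same way. So $G_{F^*}\cong G'_{F^*}$.

\textbf{Case 2: $F\subsetneq F^*$.} Both subgraphs have one nontrivial component and $m-|F^*|$ isolated vertices.

\textbf{Case 3: $F^*=F$.} The subgraph $G_F$ has one more component than $G'_F$.

Hence this pair has a color-disconnecting set, and only filtrations with prefix $F$ distinguish it.

An ordering has just one prefix of size $\lfloor m/2\rfloor$, so at least $\binom m{\lfloor m/2\rfloor}$ orderings are needed. The subsets of $X$ can be partitioned into that many chains \cite{BTK}, and each chain extends to an ordering.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}: The complexity of color separation}

\begin{proof}
\textbf{Upper bounds.} A proposed set $Q$ can be checked in polynomial time. So the problem is in NP, and all sets can be tried in time $2^mn^{O(1)}$. Given a color-separating $Q$, put $B=X\setminus Q$. Among the color sets of the at most $2n$ components of $G[B]$ and $G'[B]$, find a minimal $C$ with $g_B(C)\ne0$. As in the proof of Lemma \ref{lem:light}, $\Delta(B\setminus C,B)=g_B(C)\ne0$. Output any filtration through $(B\setminus C,B)$.

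\textbf{Lower bounds.} An instance of \textsc{Hitting Set} consists of a nonempty list of nonempty subsets of a set $Y$ and an integer $0\le t<|Y|$. It asks whether some set of at most $t$ elements meets every listed set. The problem is NP-complete. Under SETH, it has no algorithm running in time $(2-\varepsilon)^{|Y|}$ times a polynomial in the input size, for any $\varepsilon>0$ \cite{Cygan}.

Let $\varphi$ be the monotone formula saying that a subset of $Y$ meets every listed set. Let $\psi$ be a monotone formula saying that it has more than $t$ elements. Such a $\psi$ can be built in polynomial time by unfolding a sorting network of logarithmic depth \cite{AKS}.

Use the colors $X=Y\cup\{*\}$. Convert a monotone formula into a graph with two terminals in the usual series--parallel way. A variable $y$ becomes a path with colors $*,y,*$, a conjunction becomes a series composition, and a disjunction becomes a parallel composition. When $*\in B$, the terminals are connected in the subgraph induced by $B$ exactly when $B\cap Y$ satisfies the formula.

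Take two copies of the graph of $\varphi$, with terminals $p_1,q_1$ and $p_2,q_2$. Add one copy of the graph of $\psi$, with its terminals identified with $p_1$ and $p_2$. Call the result $R$. Obtain $G$ by adding the edges $p_1q_1$ and $p_2q_2$, and obtain $G'$ by adding $p_1q_2$ and $p_2q_1$. Since $\psi$ depends on every variable, this is an $(m,n)$-pair with $m=|Y|+1$ and $n$ polynomial in the input size.

If $*\notin B$, then $G[B]=G'[B]$. If $*\in B$, there are three cases for $B\cap Y$.
\begin{itemize}
\item It fails $\varphi$. Then the component of $q_i$ in $R[B]$ lies in the $i$-th copy and avoids $p_i$. Exchanging these two components gives $G[B]\cong G'[B]$.
\item It satisfies $\varphi$ and $\psi$. Then all four terminals are already connected in $R[B]$, so the components of $G[B]$ and $G'[B]$ have the same vertex sets.
\item It satisfies $\varphi$ but not $\psi$. Then $p_1,q_1$ lie in one component of $R[B]$ and $p_2,q_2$ in another. These merge in $G'[B]$ but not in $G[B]$.
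\end{itemize}
So a color-separating set exists exactly when there is a hitting set of size at most $t$. This proves both lower bounds for the decision problem. An algorithm that finds a distinguishing filtration whenever one exists would also decide the problem: run it for its time bound and compare the two diagrams for its output.
\end{proof}

\end{document}
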